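# On the Least Median Square Problem at Other Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the complexity of least median-of-squares regression depends on the quantile. The task is to find the thinnest slab containing $k$ of $n$ points in $\mathbb R^d$. Erickson, Har-Peled, and Mount solved it exactly in roughly $n^d$ time, and within a factor $1+\varepsilon$ in roughly $n^d/k\varepsilon$ time. Their lower bounds leave a polynomial gap at intermediate $k$, and they conjectured that $n^d$ is the true complexity for any $k$.

Assuming the Strong Exponential Time Hypothesis (SETH), we close this gap in every fixed dimension $d\ge2$. For any $\delta>0$ and any $k$ between a constant $k_0(d,\delta)$ and $n/2$, the bound $\min\{n^d,n^d/k\varepsilon\}$ cannot be improved by a factor $n^\delta$, provided it is at least $n^{1+\delta}$. This holds for vertical height, and also for perpendicular width when $k\ge n^{\Omega(1)}$. We also prove an unconditional $\Omega((n-k)^d)$ bound on sidedness queries for the decision problem. Finally, width remains hard up to $k=n$. With $d$ part of the input, SETH excludes time $2^{\mathrm{poly}(d)}n^{(1/2-\delta)d}$ times a polynomial in the input length, and for $k=n$ the constant $1/2$ is optimal.

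## 1 Introduction

A robust regression method must decide how many observations to trust. Rousseeuw's least median-of-squares (LMS) estimator [Rou84] trusts half of them. Its generalization, the least-quantile squared estimator, trusts $k$ of them and minimizes the $k$th smallest squared residual. Geometrically, we are given $n$ points in $\mathbb R^d$, and we want a slab of minimum vertical *height* that contains $k$ of them. In the orthogonal version we minimize the perpendicular *width* instead.

Edelsbrunner and Souvaine [ES90] solved the planar height problem in $O(n^2)$ time. Erickson, Har-Peled, and Mount [EHM06] solved both versions in any fixed dimension in $O(n^d\log n)$ time. They also gave $(1+\varepsilon)$-approximations that run in $O((n^d/k\varepsilon)\log^2n)$ time. When the number $m=n-k$ of outliers is small, minimum height takes $O(n(m+1)^{d+1})$ time by linear programming with violations [Mat95]. Minimum width without outliers takes $O(n^{\lceil d/2\rceil})$ time [Cha02].

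The lower bounds in [EHM06] assume that detecting $d+1$ points on a common hyperplane needs $\Omega(n^d)$ time. They are $\Omega(\min\{k,m\}^d)$ and $\Omega((n/k)^d)$ for the exact problem, and $\Omega(m^{d-1})$ for approximation. At $k=\sqrt n$ the best of these is $n^{d-1}$, which is trivial in the plane. The authors noted this gap and stated their belief that the complexity is $\Omega(n^d)$ for any $k$. Their bounds also leave open whether $n^d/k\varepsilon$ is the right dependence on $k$ and $\varepsilon$.

The degeneracy assumption remains the basis of $n^d$ lower bounds for related problems [MOP26], but its standing has recently changed. Alman and Vassilevska Williams [AV26] solved 3SUM in truly subquadratic time. Dutta, Polak, and Schmidt [DPS26] did the same for collinearity with small coordinates. Fischer [Fis26] recovered many planar lower bounds from a hypothesis about arithmetic progressions. We use a standard assumption about satisfiability instead [IP01].

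**Conjecture 1.1 (SETH)** *For every $\delta>0$ there is a $q$ such that no randomized algorithm decides satisfiability of $q$-CNF formulas with $\nu$ variables in $2^{(1-\delta)\nu}\mathrm{poly}(\nu)$ time.*

In this paper we show that, under SETH, computing a $(1+\varepsilon)$-approximately shortest slab needs time
$$B=m^{d-1}\min\{m,\ n/k\varepsilon\},$$
up to a factor $n^\delta$. This holds whenever $k\ge k_0(d,\delta)$ and $B\ge n^{1+\delta}$. For $k\le n/2$ it matches both algorithms of [EHM06], in all three parameters. The same bound holds for width when $k$ is at least a fixed power of $n$. We do not derive these bounds from the degeneracy assumption. With no assumption at all, we show that deciding whether a given height suffices takes $\Omega(m^d)$ sidedness queries, for every $k\ge d+1$.

Near $k=n$ the two measures behave differently. Height becomes a linear program, while Knauer, König, and Werner [KKW15] showed that the exponent for width must grow linearly with $d$, under the Exponential Time Hypothesis. We determine the constant. Under SETH, an algorithm for all dimensions whose leading constant is $2^{\mathrm{poly}(d)}$ cannot have exponent $(1/2-\delta)d$, for any $k\ge n/2$.

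The difficulty at intermediate $k$ is that a slab must slide past many points while always holding almost exactly $k$ of them. We place nearly evenly spaced points on a few vertical lines, so that a point enters whenever another leaves, and we hide the hard instance in the irregularities. Testing additive relations with points on parallel lines goes back to Gajentaan and Overmars [GO95]; see also [Fis26]. Heavy clusters of points appear in [EHM06], and our adversary follows Erickson and Seidel [ES95]. The bound near $k=n$ uses a product of polygons, as in [KKW15], deformed in the manner of [AZ99]. It also adapts the Chinese remainder packing of Williams [Wil18] and Chen [Che20].

Section 2 fixes notation. Section 3 treats height, and Section 4 treats width. Two encoding lemmas are proved in the appendix.

## 2 Definitions and Notation

The last coordinate of $\mathbb R^d$ is *vertical*. A *slab* is the closed region between two parallel hyperplanes. Its height and width are their vertical and perpendicular distances, so the width never exceeds the height. A *$k$-slab* contains at least $k$ input points. We write $m=n-k$ and $[U]=\{0,\dots,U-1\}$.

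The parameters $k=k(n)$ and $\varepsilon=\varepsilon(n)\in[0,1]$ are functions computable in $O(n)$ time, and an algorithm need only work for these values. The case $\varepsilon=0$ is the exact problem. Algorithms run on a word RAM and report the size of the slab they find. They may err with probability $1/3$, which we reduce by repetition.

Except in Section 4.2, the dimension $d\ge2$ is fixed and the input consists of distinct points with $O(\log n)$-bit integer coordinates. We describe points with rational coordinates, to be multiplied by a common denominator.

Fix affinely independent points $x^1,\dots,x^d\in\mathbb Z^{d-1}$. The *base* of a non-vertical slab is the vector $z\in\mathbb R^d$ of heights of its lower boundary over these points. For a nonzero vector $v\ge0$, put $|v|=\sum_a v_a$. The *column* of $v$ is the vertical line over $\sum_a v_ax^a/|v|$, and its point with *mark* $y$ is the one at height $y/|v|$. A slab with base $z$ and height $h$ contains that point exactly when $y$ lies in the *window*
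$$[\,v\cdot z,\ v\cdot z+|v|h\,].$$

## 3 Lower Bounds for Height

A *system* consists of nonzero vectors $v_1,\dots,v_K\in\mathbb Z_{\ge0}^d$, the first $d$ of which are the unit vectors, together with sets $S_1,\dots,S_K$ of integers. A *solution* is a vector $z\in\mathbb Z^d$ with $v_j\cdot z\in S_j$ for every $j$. The following lemma is proved in the appendix.

**Lemma 3.1** *For every $q$ and every $0<\gamma<1$ there are constants $G$ and $K$ with the following property. Let $\beta=d2^b$, and let $T_1,\dots,T_d\in[0,T]$ be multiples of $G$. Any $q$-CNF formula with at most $(1-\gamma)b\sum_aT_a$ variables can be converted into a system of $K$ vectors that is solvable if and only if the formula is satisfiable. The system satisfies*
$$|v_j|\le d\beta^G,\qquad S_j\subseteq[\beta^{T+G}],\qquad S_d\subseteq[\beta^{T_d}].$$
*The conversion takes $\beta^{T+G}\mathrm{poly}(bT)$ time.*

### 3.1 Evenly Filled Columns

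**Lemma 3.2** *For any $S\subseteq[U]$ and any integer $W\ge0$, there is a multiset $Y(S,W)$ of $2(U+W)$ numbers with two properties.*

*(a) For each $s\in S$, the interval $[s,s+W]$ contains $2W+2$ of them.*

*(b) An interval shorter than $W+1/2$ contains at most $2W+2$ of them. If it contains that many, then it contains $[s,s+W]$ for some $s\in S$.*

**Proof:** For $i\in[U+W]$, let $y_{2i}=i$. Let $y_{2i-1}=i$ if $i\in S$, and $y_{2i-1}=i-1/2$ otherwise. This sequence is nondecreasing.

Consider a run of $2W+2$ consecutive terms. If it starts at $y_{2i}$, it ends at $y_{2(i+W+1)-1}\ge i+W+1/2$, so its span is at least $W+1/2$. If it starts at $y_{2i-1}$, it ends at $i+W$. It then spans exactly $[i,i+W]$ when $i\in S$, and has span $W+1/2$ otherwise. Any longer run contains a run of the first kind. ∎

**Lemma 3.3** *Suppose a system has $|v_j|\le V$ and $S_j\subseteq[U]$ for all $j$, and $S_d\subseteq[U']$. Put $\rho=1/(3V)$. Let $H\ge0$, $k$, and $m$ be integers with*
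$$k>2K(VH+1),\qquad m\ge4KU,\qquad U'\le(H+1)(1+\lfloor m/2k\rfloor).$$
*In linear time we can place a multiset of $k+m$ points on the columns of $v_1,\dots,v_K$ with two properties.*

*(a) For any solution $z$, the slab with base $z$ and height $H$ contains $k$ points.*

*(b) A slab of height at most $H+\rho$ contains at most $k$ points. If it contains $k$ points, the system is solvable.*

**Proof:** Let $W_j=|v_j|H$, and place the marks $Y(S_j,W_j)$ on the column of $v_j$. Let $e=k-\sum_j(2W_j+2)$, so that $1\le e\le k$. At least $e+m/2$ points remain. Place them on the column of $v_d$ in *piles* of $e$ coincident points, with pile $i\ge0$ at mark $H+i(H+1)$. Only the last pile may be smaller, so piles $0,\dots,\lfloor m/2k\rfloor$ are full.

(a) The slab contains $2W_j+2$ points of the $j$th multiset, by Lemma 3.2(a). It also contains pile $\lfloor z_d/(H+1)\rfloor$, which is full because $z_d<U'$.

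(b) We may assume the height is exactly $H+\rho$. Let $z\in\mathbb R^d$ be the base. The $j$th window has length at most $W_j+1/3$, so it holds at most $2W_j+2$ points of the $j$th multiset. The slab also meets at most one pile. Thus it contains at most $k$ points.

If equality holds, Lemma 3.2(b) gives $s_j\in S_j$ with $0\le s_j-v_j\cdot z\le|v_j|\rho$ for every $j$. Put $z^*=(s_1,\dots,s_d)$. Each coordinate of $z^*-z$ lies in $[0,\rho]$, so $0\le v_j\cdot z^*-v_j\cdot z\le|v_j|\rho$. The integers $v_j\cdot z^*$ and $s_j$ therefore differ by at most $1/3$. They are equal, and $z^*$ is a solution. ∎

### 3.2 Exact and Approximate Height

**Theorem 3.4** *Assume SETH. For every $d\ge2$ and $\delta>0$ there is a constant $k_0$ such that the following holds. Suppose that $k\ge k_0$ for all large $n$, and that*
$$B=m^{d-1}\min\{m,\ n/k\varepsilon\}=\Omega(n^{1+\delta}).$$
*Then no algorithm finds a $k$-slab of height at most $1+\varepsilon$ times the minimum in $O(B/n^\delta)$ time.*

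**Proof:** We may assume $\varepsilon\ge1/k$, since raising $\varepsilon$ to $1/k$ does not change $B$. Choose $q$ from SETH for the constant $\delta/2d$. Let $\gamma=\delta/(4d+2)$, take $G$ and $K$ from Lemma 3.1, and set $T=G\lceil1/\gamma\rceil$ and $k_0=3K$.

Given a $q$-CNF formula with $\nu$ variables, let $n=\lfloor2^{\nu/d}\rfloor$. Note that $m=\Omega(n^{1/d})$. We choose the remaining parameters as follows.

- $\beta=d2^b$ is as large as possible subject to $U=\beta^{T+G}\le m/(4K)$.
- $V=d\beta^G$ and $H=\lfloor1/(12KV\varepsilon)\rfloor$.
- $T_1=\dots=T_{d-1}=T$.
- $T_d$ is the largest multiple of $G$ in $[0,T]$ with $U'=\beta^{T_d}\le(H+1)(1+\lfloor m/2k\rfloor)$.

Since $2K(VH+1)\le k/6+2K<k$, the hypotheses of Lemma 3.3 hold.

We have $\beta^G\le m^\gamma$, and hence $\beta^T=\Omega(m^{1-\gamma})$. Also $(H+1)(1+\lfloor m/2k\rfloor)=\Omega(n/(k\varepsilon V))$, and hence $\beta^{T_d}=\Omega(m^{-2\gamma}\min\{m,n/k\varepsilon\})$. Thus $2^{b\sum T_a}$ is $\Omega(Bm^{-(d+1)\gamma})$, and it is at most $m^d$. So Lemma 3.1 accommodates $\nu'\le\nu$ variables, where
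$$2^{\nu'}=\Omega\big(Bm^{-(2d+1)\gamma}\big)=\Omega\big(Bn^{-\delta/2}\big).$$

Try every assignment to the other $\nu-\nu'$ variables. For each one, apply Lemmas 3.1 and 3.3, in $n\,\mathrm{poly}(\nu)$ time. Make the points distinct by moving each vertically by at most $\rho/8$. The minimum height is then at most $H+\rho/4$ if the restricted formula is satisfiable, and exceeds $H+3\rho/4$ otherwise. Because $\varepsilon H\le\rho/4$ and $\varepsilon\le1$, a $(1+\varepsilon)$-approximation separates these cases.

The total time is
$$2^{\nu-\nu'}(n+B/n^\delta)\,\mathrm{poly}(\nu)\le2^\nu n^{-\delta/2}\,\mathrm{poly}(\nu)=2^{(1-\delta/2d)\nu}\,\mathrm{poly}(\nu),$$
contrary to the choice of $q$. ∎

**Corollary 3.5** *Assume SETH. Let $d\ge2$, $0<\delta\le1$, and $k_0(d,\delta)\le k\le n/2$. The shortest $k$-slab cannot be computed in $O(n^{d-\delta})$ time. For $1/k\le\varepsilon\le1$, it cannot be $(1+\varepsilon)$-approximated in $O(n^{d-\delta}/k\varepsilon)$ time, provided that this time bound is $\Omega(n)$.*

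The last proviso holds automatically when $d\ge3$.

### 3.3 Sidedness Queries

To decide whether a set $P$ has a $k$-slab of height at most 1, the algorithm of [EHM06] builds the arrangement dual to $P$ and a copy of $P$ shifted vertically by 1. Accordingly, we let a *sidedness query* return the orientation of any $d+1$ points, each of which is an input point or an input point lowered by 1. Such queries cannot compare two slabs, so the next theorem concerns only the decision problem.

**Theorem 3.6** *For all $d\ge2$ and $d+1\le k\le n$, a deterministic algorithm needs at least $\lfloor(n-k)/(2d+1)\rfloor^d$ sidedness queries to decide whether there is a $k$-slab of height at most 1. This holds even if it knows all horizontal coordinates.*

**Proof:** Write $k=2H+d+1+\pi$ with $\pi\in\{0,1\}$. Set
$$U=\Big\lfloor\frac m{2d+1}\Big\rfloor,\qquad\tau=\frac1{10d},\qquad\zeta=\frac\tau2,\qquad\alpha=d\tau+(d-\tfrac12)\zeta.$$
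For $a<d$, let $v_a$ be $\tau$ times the $a$th unit vector. Let $v_d$ be $H+\tau$ times the last unit vector, and let $v_0=v_1+\dots+v_d$. We fill their columns as follows.

- Columns $1,\dots,d-1$ receive the marks $[U]$. If $\pi=1$, each mark $i$ in column 1 has a *twin* at $i+\zeta/4$.
- Column $d$ receives the marks $[U+H]$.
- Column 0 receives all remaining points, at marks $\alpha,\alpha+1,\dots$. There are at least $dU+H$ of them.

A slab of height 1 holds at most $H+1$ points in each of columns 0 and $d$, and at most one point (with its twin) in each other column. These maxima sum to $k$. Attaining them all requires $v_a\cdot z\in\mathbb Z+[-\tau,0]$ for $a\ge1$, and $v_0\cdot z\in\mathbb Z+[\alpha-d\tau,\alpha]$. These conditions are incompatible, because $d\tau<\alpha<1-d\tau$. So this input $P$ has no $k$-slab of height 1.

For $s\in[U]^d$, form $P_s$ by raising mark $s_a$ in column $a$ by $\zeta$, for each $a\ge1$. Twins move together. The slab of height 1 with $v_a\cdot z=s_a+\zeta$ attains every maximum, since $\alpha-d\tau\le d\zeta\le\alpha$. The algorithm must therefore distinguish $P$ from all $U^d$ sets $P_s$. We show that each query distinguishes it from at most one.

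Suppose two query points share a column. The determinant is then their vertical difference times a factor that depends only on horizontal coordinates. Either the difference of their marks is the same in $P$ and $P_s$, or it has magnitude at least $\tau-\zeta/4$ and changes by only $\zeta$. Its sign is unchanged in both cases.

Otherwise the query has one point in each column, with marks $y_0,\dots,y_d$. Its answer is determined by the sign of $y_1+\dots+y_d-y_0$. In $P$, this quantity is an integer plus a number in $(-1,-(d-\frac34)\zeta]$. Its sign can change only if all of $y_1,\dots,y_d$ are raised, and that determines $s$. ∎

## 4 Lower Bounds for Width

### 4.1 From Height to Width

A whole column lies in a vertical slab of width zero, so we must break up the columns. The perturbation used for this purpose in [EHM06] is not enough here. In the plane, shifting the $i$th point of an evenly spaced column sideways in proportion to $i$ puts the entire column in a steep slab of small height. We perturb at several scales instead.

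**Theorem 4.1** *Assume SETH, and fix $d\ge2$ and $\alpha,\delta>0$. If $k\ge n^\alpha$ and $B=\Omega(n^{1+\delta})$, then no algorithm finds a $k$-slab of width at most $1+\varepsilon$ times the minimum in $O(B/n^\delta)$ time.*

**Proof:** Fix an integer $\ell>\max\{1/\alpha,\ d,\ 4d/\delta\}$, and choose $q$ from SETH for the constant $\delta/4d$. With $\gamma$, $G$, and $K$ as in Theorem 3.4, put
$$A=\lceil n^{1/\ell}\rceil,\qquad R=2Kd^{\ell+1}A.$$
Split $k$ and $m$ as evenly as possible into $R$ parts $k_i$ and $m_i$. All parts tend to infinity, and $k_i\le2k/R$.

Choose the parameters as in Theorem 3.4, taking the most restrictive value over all $i$. This gives one system and one $H$ to which Lemma 3.3 applies for every pair $(k_i,m_i)$. Call the resulting multisets $P_1,\dots,P_R$. Splitting reduces $B$ by a factor $O(R^d)=O(n^{\delta/4})$, so now $2^{\nu'}=\Omega(Bn^{-3\delta/4})$.

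It suffices to combine the $P_i$ into a set whose minimum width is at most $H+\rho/4$ if the system is solvable, and exceeds $H+3\rho/4$ otherwise. The time calculation of Theorem 3.4 then applies.

*Construction.* Let $\mu(a)=(a,a^2,\dots,a^{d-1})$. By Lagrange interpolation, there is an integer $C=n^{O(1)}$ with the following property:

(∗) For every $g\in\mathbb R^{d-1}$, the values of $g\cdot\mu(a)$ at any $d$ distinct integers $a\in[1,R]$ span an interval of length at least $\|g\|/C$.

Take $C$ also larger than $100$, $V^2$, $1/\rho$, $H+1$, $\|\mu(R)\|$, the vertical extent of the points, and the slope of any slab with base in $[U]^d$. Let $\eta=C^{-6}$.

Give each point of $P_i$ a distinct label $(a_0,\dots,a_\ell)$, with $a_0=i$ and $1\le a_1,\dots,a_\ell\le A$. Move the point horizontally by $\sum_{l=0}^\ell\eta^{l+1}\mu(a_l)$. The points are now distinct. Finally, stretch all horizontal coordinates by $\eta^{-(\ell+2)}$, which preserves heights.

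If the system is solvable, the slab from Lemma 3.3(a) need only grow by $4\eta C^2\le\rho/4$ to keep its $k$ points. Its width is at most its height.

*Soundness.* Consider a $k$-slab of width at most $H+3\rho/4$, with unit normal $(\omega,\omega_d)$. Put $g=\eta^{-(\ell+2)}\omega$. In unstretched coordinates $(x,y)$, the values of $g\cdot x+\omega_dy$ on its points lie in an interval of length $H+3\rho/4$. So the values of $g\cdot x$ lie in an interval of length $2C$.

Call level $l$ *visible* if $\eta^{l+1}\|g\|\ge C^3$. Suppose $l$ is visible, and consider points of the slab that come from one column and agree in $a_0,\dots,a_{l-1}$. They have fewer than $d$ distinct values of $a_l$. Otherwise, by (∗), their values of $g\cdot x$ would span at least
$$\eta^{l+1}\|g\|\,(1/C-4C\eta)>2C.$$
If every level were visible, the slab would hold at most $Kd^{\ell+1}<k$ points. So there is a first level $l^*$ that is not visible.

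It follows that $\|\omega\|<C^{-3}$, and hence $|\omega_d|\ge1-C^{-6}$. Undo the displacements at all levels above $l^*$. This changes each $g\cdot x$ by at most $2C^{-2}$. The $k$ points then lie in a slab of height at most
$$\frac{H+3\rho/4+4C^{-2}}{1-C^{-6}}\le H+\rho.$$

Suppose $l^*\ge1$. Group these points by their column and by $a_0,\dots,a_{l^*}$. There are at most $Kd^\ell A$ groups. Each is a translate of a subset of one $P_i$, lying on a vertical segment of length $H+\rho$. By Lemma 3.3(b), applied to a horizontal slab, each has at most $k_i\le2k/R$ points. The total is less than $k$, a contradiction.

Thus $l^*=0$, and the slab contains $k$ points from translates of $P_1,\dots,P_R$. Some translate contributes $k_i$ of them, so the system is solvable by Lemma 3.3(b). ∎

### 4.2 Few Outliers

The preceding bounds vanish as $k$ approaches $n$. For height this is unavoidable, but for width it is not. In this subsection $d$ is part of the input, and $L$ denotes the input length in bits.

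**Theorem 4.2** *Assume SETH, and let $0<\delta<1/2$ and $n/2\le k\le n$. No algorithm computes the narrowest $k$-slab of $n$ points in $\mathbb Z^d$, for all $d$, in $2^{\mathrm{poly}(d)}\,n^{(1/2-\delta)d}\,\mathrm{poly}(L)$ time.*

For $k=n$, enumerating the vertices of a polytope with $2n$ facets in $\mathbb R^{d+1}$ achieves exponent $\lceil d/2\rceil$. So the constant $1/2$ cannot be raised.

The proof uses the following lemma, proved in the appendix. The notation $O^*$ hides factors $2^{o(\nu)}$.

**Lemma 4.3** *Fix $q$ and $\Delta$. Given a $q$-CNF formula with $\nu$ variables, each in at most $\Delta$ clauses, we can compute the following in polynomial time:*

- *a partition of the variables into $t=O(\log^2\nu)$ groups, arranged in $O(1)$ layers;*
- *for each variable $x$ and truth value $b$, an affine function $\ell_{x,b}(z_1,\dots,z_t)$ that involves only groups in layers before that of $x$;*
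- *a linear function $F(z)$ and an integer $Q$.*

*All coefficients are integers of magnitude $O^*(1)$. For any assignment $\alpha$, the equations*
$$z_g=\sum_{x\in g}\ell_{x,\alpha(x)}(z)\qquad(g=1,\dots,t)$$
*have a unique solution $z^\alpha$, whose entries are integers of magnitude $O^*(1)$. The assignment satisfies the formula if and only if $Q$ divides $F(z^\alpha)$.*

**Proof of Theorem 4.2:** Fix any $q$. By the sparsification lemma [IPZ01, CIP06], a $q$-CNF formula can be written, in $2^{\delta\nu}\mathrm{poly}(\nu)$ time, as a disjunction of at most $2^{\delta\nu}$ $q$-CNF formulas in which each variable occurs $O(1)$ times. Apply Lemma 4.3 to each of them.

Split the groups into $r\le\log^3\nu+t$ *blocks* of at most $\lceil\nu/\log^3\nu\rceil$ variables, and let $N=2^{\lceil\nu/\log^3\nu\rceil}$. Each $i\in[N]$ encodes an assignment to block $a$, with surplus bits ignored. Let $\ell_{a,i}$ be the corresponding sum of the functions $\ell_{x,b}$.

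We guess the value $\phi=F(z^\alpha)$, a multiple of $Q$. For each group $g$ we also guess the sum $I_g$ of the codes of its blocks. There are $O^*((rN)^t)=2^{o(\nu)}$ guesses.

*A polyhedron.* Let $\eta=2^{-\nu}$. For $\xi=(u,w,z)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^t$, impose the constraints
$$w_a\ \ge\ 2iu_a-i^2+\tfrac34\,\big|u_a-i-\eta\,\ell_{a,i}(z)\big|\qquad\text{for all }a\text{ and }i\in[N],\tag{1}$$
$$-\tfrac14\le u_a\le N-\tfrac34,\qquad\sum_{a\in g}u_a=I_g+\eta z_g,\qquad F(z)=\phi.\tag{2}$$
These amount to $O(rN)$ affine inequalities $c(\xi)\le0$ with coefficients $O^*(1)$.

Suppose a satisfying assignment $\alpha$ agrees with the guess, and has codes $i_a$. Put
$$z=z^\alpha,\qquad u_a=i_a+\eta\,\ell_{a,i_a}(z),\qquad w_a=2i_au_a-i_a^2.$$
Then (2) holds, and (1) is tight for $i=i_a$. For other $i$, constraint (1) reads $(i-i_a)^2\ge\frac34|i-i_a|+O^*(\eta)$, which holds. Moreover $w_a\le u_a^2$. The coordinates of this *intended point* are bounded by a known number $M=O^*(1)$.

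Conversely, we claim that the formula is satisfiable if some $\xi$ has the following three properties: its coordinates are bounded by $M$; it satisfies every constraint within $O^*(\eta^2)$; and $\sum_a(w_a-u_a^2)\le O^*(\eta^2)$.

To see this, let $i_a\in[N]$ be an integer nearest to $u_a$. Write $\ell_a=\ell_{a,i_a}(z)$ and $\tau_a=u_a-i_a-\eta\ell_a$. Then
$$(u_a-i_a)^2=\tau_a(u_a-i_a+\eta\ell_a)+\eta^2\ell_a^2\le\tfrac58|\tau_a|+O^*(\eta^2).$$
So (1) gives $w_a-u_a^2\ge|\tau_a|/8-O^*(\eta^2)$. Summing over $a$ shows that every $\tau_a$ is $O^*(\eta^2)$. Now (2) gives
$$\sum_{a\in g}i_a-I_g=\eta\Big(z_g-\sum_{a\in g}\ell_a\Big)+O^*(\eta^2).$$
The left side is an integer and the right side is $O^*(\eta)$, so both vanish. Hence $z_g=\sum_{a\in g}\ell_a+O^*(\eta)$. Let $\alpha$ be the assignment with codes $i_a$. Induction over the layers gives $z=z^\alpha+O^*(\eta)$. The integer $F(z^\alpha)$ therefore equals $\phi$, which proves the claim.

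*The points.* Let $d=2r+t+1$ and $\lambda=\eta^2$. Identify $(\xi,\sigma)\in\mathbb R^d$ with
$$\theta=\Big(\lambda u,\ \lambda^2w,\ \lambda^2z,\ \sigma-\tfrac{\lambda^2}2\sum_aw_a\Big).$$
This is a linear bijection, so every linear function of $(\xi,\sigma)$ has the form $\theta\cdot p$ for a unique point $p$. Let $P$ consist of the points $\pm p$ for the following functions:

- $\sigma$;
- $\xi_j/M$, for every coordinate $j$;
- $\sigma+\eta\,c(\xi)$, for every inequality $c$, with the constant term of $c$ multiplied by $\sigma$.

Since $P$ is centrally symmetric, its width is $2/\max\|\theta\|$, where the maximum is subject to $|\theta\cdot p|\le1$ for all $p\in P$. For every such $\theta$,
$$\|\theta\|^2=\sigma^2+\lambda^2\sum_a(u_a^2-\sigma w_a)+E,\qquad0\le E\le O^*(\lambda^4).\tag{3}$$
An intended point, with $\sigma=1$, is feasible and has $\|\theta\|\ge1$. In that case the width is at most 2.

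Conversely, suppose the width is at most $2+\lambda^4$. Then some feasible $\theta$ has $\|\theta\|^2\ge1-\lambda^4$, and by symmetry we may take $0\le\sigma\le1$. Equation (3) gives $1-\sigma=O^*(\lambda^2)$, and then $\sum_a(w_a-u_a^2)\le O^*(\lambda^2)$. Feasibility gives $c(\xi)\le O^*(\lambda^2/\eta)$ for every $c$. By the claim, the formula is satisfiable.

*Outliers.* Let $n=2(d+1)|P|$. Take $k$ points at the locations of $P$, using each location at least $d+1$ times. Add $n-k$ points on the moment curve, scaled by $n^{O(d)}$ so that no slab of width 3 contains $d+1$ of them. Every $k$-slab of width at most 3 then contains all of $P$. Moving each point by at most $\lambda^4/8$ makes the points distinct and preserves a gap.

We have $d\le(2+o(1))\log^3\nu$ and $\log n=(1+o(1))\nu/\log^3\nu$, and $L=n\,\mathrm{poly}(\nu)$. Each call to the supposed algorithm thus takes $2^{(1-2\delta+o(1))\nu}$ time. Over all formulas and guesses, the total is $2^{(1-\delta+o(1))\nu}$. Since $q$ was arbitrary, this contradicts SETH. ∎

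Some gaps remain. Theorem 3.4 does not cover $k<k_0$, and Theorem 4.2 makes no claim about any single fixed dimension. We also have not determined the exact exponents for $d\ge3$ when the number of outliers is $n^\alpha$ with $0<\alpha<1$.

## A Proofs of the Encoding Lemmas

**Proof of Lemma 3.1:** Choose distinct primes $p_1,\dots,p_q>q/\gamma$, and let $G$ be their product. Write $z_a$ in base $\beta$, with digit positions $[T_a]$. A position divisible by some $p_i$ is *blank* and must hold zero. Every other position holds a digit below $2^b$, which encodes $b$ variables. At most a $\gamma$ fraction of the positions are blank, so all variables fit. For $a\le d$, let $S_a$ be the set of integers in this format.

For each $s\in[G]^d$, include the vector $v_s=(\beta^{s_1},\dots,\beta^{s_d})$. Thus $K=d+G^d$. The product $v_s\cdot z$ adds $d$ shifted numerals. No carries occur, because $\beta=d2^b$.

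Consider a clause whose $i$th variable is stored at position $t_i$ of $z_{a_i}$, repeating variables if there are fewer than $q$. By the Chinese remainder theorem, there is an $s\in[G]^d$ such that, for every $i$,
$$s_{a_i}\equiv0\pmod{p_i},\qquad s_a\equiv t_i\pmod{p_i}\quad\text{for all }a\ne a_i.$$
Look at position $t_i+s_{a_i}$ of $v_s\cdot z$. For $a\ne a_i$, the numeral $z_a$ contributes its digit at position $t_i+s_{a_i}-s_a$. That position is a multiple of $p_i$, so it is blank or out of range. The digit we see is therefore exactly digit $t_i$ of $z_{a_i}$.

So the single number $v_s\cdot z$ reveals every variable of the clause. Assign the clause to $s$. Let the set for $v_s$ consist of those integers in $[\beta^{T+G}]$ whose digits, read in this way, satisfy all clauses assigned to $s$. The solutions of the system are then exactly the encodings of satisfying assignments. Each set can be listed by testing all candidates. ∎

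**Proof of Lemma 4.3:** Greedily color the variables with $q\Delta$ colors, so that variables sharing a clause have different colors. The colors are the layers. Split each color class into groups of at most $J=\lceil\nu/\log^2\nu\rceil$ variables, using $O(\log^2\nu)$ groups in all. Each clause meets each group at most once, and shares a group with fewer than $q\Delta J$ other clauses.

Take the first $q\Delta J$ primes larger than the number of clauses, and let $Q=2^{O(\nu/\log\nu)}$ be their product. Greedily assign one of these primes $p(C)$ to each clause $C$, so that clauses meeting a common group get different primes. Let $e_C\in[Q]$ be 1 modulo $p(C)$ and 0 modulo the other primes.

Order the variables of each clause by layer. For $x$ in $C$, let $\mathrm{prev}(C,x)$ be $z_g$, where $g$ is the group of the preceding variable, or the constant 1 if $x$ is first. Define
$$\ell_{x,b}(z)=\sum_C e_C\,\mathrm{prev}(C,x),$$
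where the sum is over the clauses in which setting $x=b$ falsifies the literal of $x$.

The equations determine $z^\alpha$ layer by layer. Its entries are integers bounded by $(\Delta\nu Q)^{q\Delta}=O^*(1)$. Suppose $C$ meets the group $g$. Modulo $p(C)$, only the term belonging to $C$ can survive in the equation for $z_g$. By induction along $C$, the residue of $z_g^\alpha$ is 1 if all literals of $C$ up to this group are false, and 0 otherwise.

Let $F(z)=\sum_Ce_C\,z_{\mathrm{last}(C)}$, where $\mathrm{last}(C)$ is the group of the last variable of $C$. Modulo each chosen prime $p$, the value $F(z^\alpha)$ is the number of falsified clauses assigned to $p$. That number is less than $p$. Hence $Q$ divides $F(z^\alpha)$ exactly when no clause is falsified. ∎
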